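\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Network utility maximization by responding to the available bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper asks whether a computer network can maximize its total utility with neither prices nor a decision center. At each step one of the $n$ vertices, chosen at random, learns the bandwidth available on its route and picks a rate that fits into it. It remembers nothing and sends no messages. We show that this is enough, and find the number of updates required. For weighted proportional fairness, and for weighted $\alpha$-fairness with any fixed $\alpha\in(0,1]$, a randomized response reaches relative accuracy $\varepsilon$ after $O(n^2\varepsilon^{-1}\log^2(n/\varepsilon))$ updates, on every network and from every feasible start. Every response rule needs $\Omega(n^2/\varepsilon)$ updates. For general bounded concave nondecreasing utilities the same response needs $O(n^2/\varepsilon^2)$ further updates, and no tuning of its parameter removes this term. The estimates do not depend on the routes, the capacities or the number of connections.
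\end{abstract}

\section{Introduction}

A participant of a computer network controls only its own transmission rate, while the quality of an allocation is measured by the sum of all utilities \cite{kelly}. To find a good allocation, the participants need feedback from the network. The classical feedback is the sum of the prices along a route \cite{kelly,low}. When prices are computed from the current loads, a polylogarithmic number of rounds suffices for any fixed accuracy \cite{awerbuch,marasevic}.

Pasechnyuk \cite{pasechnyuk} considered, next to a price method, a switching method in which one random vertex at a time raises or lowers its rate. Its estimate is of order $n^2/\varepsilon^2$ individual updates. It works without prices, but needs a decision center that watches all connections and names the most overloaded one. It also assumes bounded marginal utilities, overloads connections on the way, and gives its guarantee for the averaged rates.

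We ask what individual updates can achieve once this center is removed too. The vertex is left with one number, the bandwidth available on its route. Feedback from the bottleneck alone is traditionally used to reach max-min fairness \cite{jaffe,charny}. It seems too weak for maximizing a sum, since it does not tell a vertex how many others it is blocking. We prove that it suffices. For proportional fairness the optimal number of updates, over all rules that respond to this number, is $n^2/\varepsilon$ up to logarithmic factors. We know of no earlier polynomial upper bound, and no lower bound, for utility maximization with this feedback.

The rule that attains the bound is the Gibbs sampler, also known as log-linear learning \cite{blume}. Its use in network optimization is not new \cite{borst,jiang}, and neither is convex optimization by sampling \cite{kalai}. The difficulty is the rate of convergence at low temperature under hard constraints. The bounds of \cite{narayanan,kook} allow hard constraints, but concern the uniform distribution and depend on the shape of the body. Those of \cite{ascolani} need the non-separable part of the potential to be smooth. We borrow two ideas from these works: triangular transport as a tool for entropy decay \cite{ascolani}, and vector fields that vanish on the boundary as certificates for coordinate updates \cite{kook}.

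Section~\ref{s:problem} defines response rules and the classes of utilities. Section~\ref{s:smoothing} replaces the optimal point by a distribution and collects its properties. Section~\ref{s:method} proves the convergence estimates and describes the protocol. Section~\ref{s:lower} proves the lower bounds.

\section{Problem statement}\label{s:problem}

We use the model of \cite{pasechnyuk}. There are $n\ge2$ vertices and $m$ connections with capacities $b_j>0$. The matrix $C\in\{0,1\}^{m\times n}$ has rows $C_j$ and no zero column, and $C_{ji}=1$ means that vertex $i$ uses connection $j$. The problem is
\[
U^*=\max_{x\in K}\Big\{U(x)=\sum_{i=1}^n u_i(x_i)\Big\},\qquad K=\{x\in\mathbb{R}^n_+: Cx\le b\}.
\]
Each $u_i$ is concave, nondecreasing and differentiable on $(0,\infty)$, and $u_i(0)$ is its limit at zero, possibly $-\infty$. We choose the unit of utility so that
\begin{equation}\label{scale}
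\sum_{i=1}^n x_iu_i'(x_i)\le 1\qquad\text{in the interior of }K,
\end{equation}
and consider two classes of problems.
\begin{itemize}
\item Class $\mathcal F_\alpha$, $0<\alpha\le1$: condition \eqref{scale} holds and each $s^\alpha u_i'(s)$ is nonincreasing. It contains the weighted $\alpha$-fair utilities $u_i'(s)=w_is^{-\alpha}$, $w_i\ge0$ \cite{mo}. For proportional fairness, $u_i(s)=w_i\log s$, condition \eqref{scale} reads $\sum_iw_i\le1$.
\item Class $\mathcal B$: $u_i(0)=0$ and $U^*\le1$. It contains linear utilities. Here \eqref{scale} follows from concavity.
\end{itemize}
The error of a point is $\err(x)=\min\{U^*-U(x),1\}$. The truncation has no effect in $\mathcal B$. For logarithms it is needed because a vertex with rate zero may not have been updated yet.

The \emph{bandwidth available} to vertex $i$ is
\[
\ell_i(x)=x_i+\min_{j:\,C_{ji}=1}(b_j-C_jx).
\]
It does not depend on $x_i$. With the other rates fixed, the feasible values of $x_i$ form the \emph{chord} $[0,\ell_i(x)]$.

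A \emph{response rule} assigns to a utility function $u$ and a number $\ell\ge0$ a probability distribution $R(u,\ell)$ on $[0,\ell]$, measurably in $\ell$. It may depend on $n$ and $\varepsilon$ in any way. One \emph{update} $x^t\to x^{t+1}$ picks a vertex $i$ uniformly and independently of the past, and redraws $x_i$ from $R(u_i,\ell_i(x^t))$. The rule \emph{solves a class in $N$ updates} if $\E\err(x^N)\le\varepsilon$ for every problem of the class with $n$ vertices and every $x^0\in K$.

One cannot expect a deterministic rule to come to rest at the optimum. Let two vertices share a connection of capacity $1$. Replace the second by $k$ copies, each sharing its own such connection with the first. Every rest point survives this change, whereas for equal logarithmic utilities the optimal rate of the first vertex falls from $1/2$ to $1/(k+1)$.

\section{Entropic smoothing}\label{s:smoothing}

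Fix $\varepsilon\in(0,1/2]$ and put
\[
\beta=44n/\varepsilon,\qquad M=n+\beta,\qquad Z=\int_Ke^{\beta U}dx .
\]
Let $\nu_i(ds)=Z^{-1/n}e^{\beta u_i(s)}ds$ and $\nu=\bigotimes_i\nu_i$. The restriction $\pi$ of $\nu$ to $K$ is a probability measure. Integrals with no measure indicated are taken against $\pi$. For a probability density $f$ with respect to $\pi$, let $\Ent f=\int f\log f$.

The first lemma is a form of the usual annealing estimate \cite{kalai}. It shows that we only have to bring the entropy down to order $n$.

\begin{lemma}\label{l:utility}
If $\Ent f\le10n$, then $\int(U^*-U)f\le\varepsilon/2$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal. Integrating over $(K+x^*)/2\subset K$ and using concavity, we get $Z\ge2^{-n}\int_Ke^{\beta(U+U^*)/2}dx$. That is, $\int e^{\beta(U^*-U)/2}\le2^n$. The inequality $\int fg\le\Ent f+\log\int e^g$ now gives $\int(U^*-U)f\le22n/\beta$. \qed
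\end{proof}

Let $L_i=\max_Kx_i$. Denote by $\gamma(x)=\max_jC_jx/b_j$ the largest relative load, and put $\delta=1-\gamma$.

\begin{lemma}\label{l:geometry}
Let $0<t\le1$ and $0<\ell\le L_i$.
\begin{enumerate}
\item[(a)] $u_i(t\ell)\ge u_i(\ell)+\log t$, $\ \nu_i[0,t\ell]\ge t^M\nu_i[0,\ell]$, and $\nu(tK)\ge t^M$.
\item[(b)] The normalized restriction of $\nu_i$ to $[0,\ell]$ has density at most $M/\ell$.
\item[(c)] $\ell_i(x)\ge\delta(x)y_i$ for all $x,y\in K$.
\item[(d)] For every interior $x\in K$ there is $i$ with $1-x_i/\ell_i(x)\le n\delta(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{scale}, the derivatives of $u_i(t\ell)$ and $U(tx)$ in $t$ are at most $1/t$. Integration and a change of variables give (a). They also give $\int_0^\ell e^{\beta u_i}ds\ge\ell e^{\beta u_i(\ell)}/(1+\beta)$, and (b) follows since $u_i$ is nondecreasing. Part (c) holds because $x+\delta(x)y\in K$.

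For (d), take a most loaded connection $j$ and a vertex $i$ on it with $x_i\ge\gamma b_j/n$. Since $\ell_i-x_i\le\delta b_j$, we have $1-x_i/\ell_i\le\delta/(\delta+\gamma/n)\le n\delta$. \qed
\end{proof}

The most loaded connection, which the center of \cite{pasechnyuk} has to find, appears here only in the analysis. It enters through the weight
\[
\rho=1-\gamma^M .
\]
This function is concave, takes values in $[0,1]$ on $K$, and vanishes at the upper end of every chord. Almost everywhere $\nabla\gamma=C_j^\top/b_j$ for a most loaded $j$, so
\begin{equation}\label{rho}
\partial_i\rho\le0,\qquad \sum_i|\partial_i\rho|\,x_i=M(1-\rho),\qquad \sum_i|\partial_i\rho|\,y_i\le M\quad\text{for } y\in K.
\end{equation}

\section{Randomized response method}\label{s:method}
\subsection{Theoretical guarantees}

\begin{algorithm}[H]
\caption{Gibbs Response to the Available Bandwidth}\label{alg}
\begin{algorithmic}[1]
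\Require $x^0\in K$, $\beta$.
\For{$t=0,1,\ldots,N-1$}
\State $i\sim\mathcal U\{1,\ldots,n\}$, \ $\ell=\ell_i(x^t)$
\State Draw $x_i^{t+1}\in[0,\ell]$ with density proportional to $e^{\beta u_i}$ (take $0$ if $\ell=0$)
\State Keep all other rates
\EndFor
\State\Return $x^N$
\end{algorithmic}
\end{algorithm}

Let $f$ be a bounded probability density with respect to $\pi$. Let $f_i$ be its conditional expectation under $\pi$ given all coordinates except $x_i$. An update turns $f$ into $\frac1n\sum_if_i$. Put
\[
d(y,z)=y\log\frac yz-y+z,\qquad D(f)=\sum_i\int d(f,f_i)=\sum_i(\Ent f-\Ent f_i).
\]
By convexity,
\begin{equation}\label{step}
\Ent\Big(\frac1n\sum_if_i\Big)\le\Ent f-\frac{D(f)}n .
\end{equation}
So we need to bound $\Ent f$ in terms of $D(f)$. We first do this for the weighted entropy
\[
\Ent_\rho f=\int\rho f\log\frac fc,\qquad c=\frac{\int\rho f}{\int\rho},
\]
and then remove the weight. In both steps we may assume that $f$ is bounded away from zero, by passing to $(1-t)f+t$ and letting $t\to0$.

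We use the bound $d(y,z)\ge(\sqrt y-\sqrt z)^2$ and Young's inequality
\begin{equation}\label{young}
fh\le\lambda\, d(f,f_i)+f_i\,\lambda(e^{h/\lambda}-1),\qquad h\in\mathbb R,\ \lambda>0 .
\end{equation}
We also use the operator $\A_ig=\partial_ig+\beta u_i'(x_i)g=e^{-\beta u_i}\partial_i(e^{\beta u_i}g)$. Suppose that $g$ is absolutely continuous on almost every chord in direction $i$ and vanishes at both its ends, and that $\A_ig$ is bounded below. Integration along the chords then gives
\begin{equation}\label{parts}
\int z\,\A_ig=0\qquad\text{for every bounded $z$ that does not depend on $x_i$.}
\end{equation}

\begin{lemma}\label{l:weighted}
In class $\mathcal F_\alpha$ we have $\Ent_\rho f\le10M\alpha^{-1}D(f)$. In class $\mathcal B$ we have $\Ent_\rho f\le(\lambda+1)D(f)+16M^2/\lambda$ for every $\lambda\ge8M$.
\end{lemma}
\begin{proof}
Let $T:K\to K$ be the Knothe map \cite{knothe} from the normalized measure $\rho f\pi$ to the normalized measure $\rho\pi$. Its component $T_i(x_1,\ldots,x_i)$ matches the quantiles of the $i$-th coordinate under the two measures, conditionally on the preceding coordinates.

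Since $K$ is closed under decreasing coordinates, both conditional densities are positive on intervals that begin at $0$. The target one is log-concave, hence continuous inside its interval. Therefore $T_i$ is increasing and absolutely continuous along chords in direction $i$, and $T_i=0$ at $x_i=0$. Multiplying the one-dimensional changes of variables gives, almost everywhere,
\[
\rho\,\frac fc\,e^{\beta U}=\rho(T)\,e^{\beta U(T)}\prod_i\partial_iT_i .
\]
By concavity, $\rho\log(\rho(T)/\rho)\le\rho(T)-\rho\le\langle\nabla\rho,T-x\rangle$. Hence
\begin{equation}\label{split}
\rho\log\frac fc\le\sum_i\Gamma_i,\qquad \Gamma_i=\rho\log\partial_iT_i+\rho\Delta_i+h_i,
\end{equation}
where $\Delta_i=\beta(u_i(T_i)-u_i(x_i))$ and $h_i=\partial_i\rho\cdot(T_i-x_i)$. Fix $i$ and write
\[
s=x_i,\qquad a=\partial_iT_i,\qquad r=T_i/s,\qquad q=\beta su_i'(s)\in[0,\beta].
\]
In this notation
\begin{equation}\label{field}
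\A_i\big(\rho(T_i-s)\big)=\rho(a-1)+\rho q(r-1)+h_i .
\end{equation}

\emph{Class $\mathcal F_\alpha$.} Put $Q=(\sqrt{T_i}-\sqrt s)^2=s(\sqrt r-1)^2$. Then
\[
\partial_iQ=a+1-a/\sqrt r-\sqrt r\le(\sqrt a-1)^2 .
\]
For the corrected displacement $v=T_i-s-\frac\alpha2Q$, this and \eqref{field} give
\begin{equation}\label{three}
\begin{split}
\A_i(\rho v)\ge{}&\rho\big[a-1-(\sqrt a-1)^2\big]+\rho q\big[r-1-\tfrac\alpha2(\sqrt r-1)^2\big]\\
&+\big[h_i+\tfrac\alpha2|\partial_i\rho|Q\big].
\end{split}
\end{equation}
The right side is at least $-2-2\beta-M$, so \eqref{parts} applies to $\rho v$. We apply \eqref{young} to each of $\log a$, $\Delta_i$ and $h_i$, and compare the results with the three brackets.

For $\log a$ take $\lambda=2$. Then $\lambda(e^{(\log a)/\lambda}-1)=2(\sqrt a-1)$, which is the first bracket.

For $\Delta_i$ take $\lambda=2\beta/\alpha$, and put $\Delta(t)=\beta(u_i(ts)-u_i(s))$ for $t$ between $1$ and $r$. If $t\ge1$, then $e^{\Delta(t)/\lambda}\le t^{\alpha/2}$ by Lemma~\ref{l:geometry}(a), and $\Delta'(t)\le qt^{-\alpha}$ by the definition of the class. Both inequalities are reversed if $t\le1$. In either case
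\[
\lambda(e^{\Delta_i/\lambda}-1)=\int_1^re^{\Delta(t)/\lambda}\Delta'(t)\,dt\le q\int_1^rt^{-\alpha/2}dt\le q\big[r-1-\tfrac\alpha2(\sqrt r-1)^2\big].
\]
For $r\ge1$ the last step uses $t^{-\alpha/2}\le1-\alpha(1-t^{-1/2})$. For $r<1$ it uses $t^{-\alpha/2}\ge1-\frac\alpha2\log t$ and $-\int_r^1\log t\,dt=d(r,1)\ge(\sqrt r-1)^2$.

For $h_i$ take $\lambda=8M/\alpha$. By \eqref{rho}, $|h_i|\le M$ and
\[
h_i^2=|\partial_i\rho|^2\,Q\,(\sqrt{T_i}+\sqrt s)^2\le4M|\partial_i\rho|Q .
\]
So $\lambda(e^{h_i/\lambda}-1)\le h_i+h_i^2/\lambda$ is at most the third bracket.

The three values of $\lambda$ sum to at most $10M/\alpha$. Since $\rho\le1$, we obtain
\[
f\Gamma_i\le10M\alpha^{-1}d(f,f_i)+f_i\A_i(\rho v).
\]
Integrate, use \eqref{parts}, and sum over $i$ in \eqref{split}.

\emph{Class $\mathcal B$.} Put $k_i=\rho\Delta_i+h_i$. By \eqref{rho},
\[
\sum_i|k_i|\le\beta(U(T)+U(x))+2M\le4M .
\]
Concavity gives $\Delta_i\le q(r-1)$, so the expression \eqref{field} is at least $\rho(a-1)+k_i$. By \eqref{young}, $f\log a\le d(f,f_i)+f_i(a-1)$. Since $y\le\log(1+y)+y^2$ for $|y|\le1/2$, inequality \eqref{young} also gives
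\[
fk_i\le\lambda f\log(1+k_i/\lambda)+fk_i^2/\lambda\le\lambda d(f,f_i)+f_ik_i+fk_i^2/\lambda .
\]
Thus $f\Gamma_i\le(\lambda+1)d(f,f_i)+f_i\A_i(\rho(T_i-s))+fk_i^2/\lambda$. Integrate and sum as before, using $\sum_ik_i^2\le16M^2$. \qed
\end{proof}

The weighted entropy does not see the states in which some connection is almost full. The next lemma accounts for them.

\begin{lemma}\label{l:unweighted}
In both classes, $\Ent f\le4\Ent_\rho f+31M\log M\cdot D(f)+5n$.
\end{lemma}
\begin{proof}
\emph{Step 1: an inequality of Hardy type.} Let
\[
e_i=\A_i(\rho x_i)=\rho\,(1+\beta x_iu_i'(x_i))+x_i\partial_i\rho .
\]
By \eqref{scale} and \eqref{rho}, $\sum_ie_i\le M(2\rho-1)$ and $\sum_i|e_i|\le M$. In particular, \eqref{parts} gives $\int\rho\ge1/2$.

Let $g$ and $g_i$ be bounded functions, with $g_i$ independent of $x_i$. From \eqref{parts} and $|g_i^2-g^2|\le g^2/2+3(g-g_i)^2$ we get
\[
\int(1-2\rho)g^2\le\frac1M\sum_i\int(g_i^2-g^2)e_i\le\frac12\int g^2+3\sum_i\int(g-g_i)^2 .
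\]
That is,
\begin{equation}\label{hardy}
\int g^2\le4\int\rho g^2+6\sum_i\int(g-g_i)^2 .
\end{equation}

\emph{Step 2: moderate values of $f$.} Put $H=5M\log M$ and
\[
\Phi(y)=\int_1^y\min\{\log t,H\}\,dt .
\]
Then
\begin{equation}\label{cut}
0\le\Phi(y)\le d(y,1)\le\Phi(y)+y(\log y-H)_+ .
\end{equation}
The function $\Theta(z)=\Phi(z^2)$ is nonnegative on $\mathbb R$, and its derivative is locally absolutely continuous with $\Theta''\le2H+4$. Minimizing the quadratic upper bound on $\Theta$ gives $\Theta'^2\le4(H+2)\Theta$. So $\sqrt\Theta$ is $\sqrt{H+2}$-Lipschitz. For $g=\sqrt{\Phi(f)}$ and $g_i=\sqrt{\Phi(f_i)}$ it follows that $(g-g_i)^2\le(H+2)d(f,f_i)$.

Since $\int\rho\ge1/2$, we have $c\le2$, and so
\[
\int\rho\,d(f,1)=\Ent_\rho f+d(c,1)\int\rho\le\Ent_\rho f+1 .
\]
Now \eqref{hardy} yields
\begin{equation}\label{moderate}
\int\Phi(f)\le4\Ent_\rho f+4+6(H+2)D(f).
\end{equation}

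\emph{Step 3: large values of $f$.} We use the Loomis--Whitney inequality for product measures \cite{finner}. It states that if each $F_i\ge0$ is independent of $x_i$ and has integral $1$ against $\bigotimes_{k\ne i}\nu_k$, then $\int\prod_iF_i^{1/(n-1)}d\nu\le1$.

Take for $F_i$ the marginal densities of $f\pi$, so that $F_i=f_i\,\nu_i[0,\ell_i]$ on $K$. By Lemma~\ref{l:geometry}(c) and (a), $\prod_i\nu_i[0,\ell_i]\ge\nu(\delta K)\ge\delta^M$. Hence the function
\[
W=\log f-\sum_i\log(f/f_i)+M\log\delta
\]
satisfies $\int fe^{W/(n-1)}=\int(\delta^M\prod_if_i)^{1/(n-1)}\le1$. In particular $\int fW_+\le n$. With $\delta_0=M^{-5}$ we have
\[
(\log f-H)_+\le W_++\sum_i\log_+(f/f_i)+M\log_+(\delta_0/\delta).
\]
For the middle term, $f\log_+(f/f_i)\le d(f,f_i)+f$. For the last term put $\sigma_i=1-x_i/\ell_i$. Lemma~\ref{l:geometry}(d) and \eqref{young} give
\[
f\log_+\frac{\delta_0}\delta\le2\sum_if\log\Big(1+\sqrt{n\delta_0/\sigma_i}\Big)\le2\sum_i\Big(d(f,f_i)+f_i\sqrt{n\delta_0/\sigma_i}\Big).
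\]
On each chord, $\sigma_i$ has density at most $M$ under $\pi$ by Lemma~\ref{l:geometry}(b). So $\int f_i\sigma_i^{-1/2}\le2M$. Altogether,
\[
\int f(\log f-H)_+\le2n+(2M+1)D(f)+4nM^2\sqrt{n\delta_0}\le3n+(2M+1)D(f),
\]
because $M\ge45n$. Adding this to \eqref{moderate} and using \eqref{cut} proves the lemma. \qed
\end{proof}

It remains to pass from a point to a bounded density. We follow the plan of \cite{narayanan}, waiting until every coordinate has moved. Here the point may lie on the boundary.

\begin{lemma}\label{l:start}
Let $x^0\in K$ and $\tau=\lceil n\log(8n/\varepsilon)\rceil$. There is an event $G$, determined by the first $2\tau$ updates and of probability at least $1-\varepsilon/2$, given which $x^{2\tau}$ has a density $f$ with $\log\sup f\le(n/\varepsilon)^{O(1)}$.
\end{lemma}
\begin{proof}
Put $\zeta=\varepsilon/(8\tau M)$. Let $G$ be the event that every vertex is chosen in each of the two blocks of $\tau$ updates, and that each of the $2\tau$ new rates is at most $1-\zeta$ times the available bandwidth. By Lemma~\ref{l:geometry}(b), $G$ fails with probability at most $2ne^{-\tau/n}+2\tau M\zeta\le\varepsilon/2$.

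Let $s_j=b_j-C_jx$. On $G$, an update of a vertex $i$ on connection $j$ leaves slack at least $\zeta(s_j+x_i)$. Initially, either $s_j$ or one of the rates on $j$ is at least $b_j/(n+1)$. Hence on $G$
\[
\delta(x^t)\ge\delta_*:=\zeta^{2\tau}/(n+1)\qquad\text{for }\tau\le t\le2\tau .
\]

Let $\hat\nu_i$ be the normalized restriction of $\nu_i$ to $[0,L_i]$. By Lemma~\ref{l:geometry}(c) and (a), from a state with $\delta\ge\delta_*$ the law of a new rate of vertex $i$ is at most $\delta_*^{-M}\hat\nu_i$. Condition on the first block and on the vertices chosen in the second, and integrate out all draws except the last one of each vertex. For measurable $A\subset K$ this gives
\[
\Pr(x^{2\tau}\in A,\ G)\le\delta_*^{-M\tau}\Big(\bigotimes_i\hat\nu_i\Big)(A)\le\delta_*^{-M\tau}\pi(A),
\]
where we used $\prod_i\nu_i[0,L_i]\ge\nu(K)=1$. Thus $f\le2\delta_*^{-M\tau}$. \qed
\end{proof}

\begin{theorem}\label{t:upper}
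There is an absolute constant $c_0$ with the following property. For every network and every $x^0\in K$, Algorithm~\ref{alg} with $\beta=44n/\varepsilon$ keeps $Cx^t\le b$ at all times and satisfies $\E\err(x^N)\le\varepsilon$, provided that
\begin{align*}
N&\ge c_0\,\frac{n^2}\varepsilon\Big(\frac1\alpha+\log\frac n\varepsilon\Big)\log\frac n\varepsilon&&\text{in class }\mathcal F_\alpha,\\
N&\ge c_0\Big(\frac{n^2}{\varepsilon^2}+\frac{n^2}\varepsilon\log^2\frac n\varepsilon\Big)&&\text{in class }\mathcal B .
\end{align*}
\end{theorem}
\begin{proof}
Feasibility is clear. Condition on the event $G$ of Lemma~\ref{l:start}, and let $f$ be the density of the state at a time $t\ge2\tau$. The entropy $S=\Ent f$ starts at $(n/\varepsilon)^{O(1)}$ at most, and never increases.

While $S\ge10n$, Lemma~\ref{l:unweighted} gives $S/2\le4\Ent_\rho f+31M\log M\cdot D(f)$. Apply Lemma~\ref{l:weighted}, taking $\lambda=8M+256M^2/S$ in class $\mathcal B$. We obtain $S\le\Lambda(S)D(f)$, where
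\[
\Lambda(S)=O(M/\alpha+M\log M)\ \text{ in }\mathcal F_\alpha,\qquad \Lambda(S)=O(M^2/S+M\log M)\ \text{ in }\mathcal B .
\]
By \eqref{step}, the entropy falls from $2S$ to $S$ within $O(n\Lambda(S))$ updates. Sum this over the $O(\log(n/\varepsilon))$ levels $S=10n\cdot2^k$, $k\ge0$. The terms $nM^2/S$ form a geometric series with sum $O(M^2)$, and $M\le45n/\varepsilon$. So $S\le10n$ at time $N$.

By Lemma~\ref{l:utility}, the expected error given $G$ is at most $\varepsilon/2$. The complement of $G$ contributes at most $\varepsilon/2$. \qed
\end{proof}

\subsection{Interpretation}

Let the vertices have independent Poisson clocks of equal rate, and assume that updates do not overlap in time. When its clock rings, a vertex measures the smallest spare capacity on its route, adds its own rate, and draws a new rate. For $u_i(s)=w_i\log s$ the whole procedure is
\[
x_i\leftarrow\ell_i\cdot\xi^{1/(1+\beta w_i)},\qquad\xi\sim\mathcal U[0,1].
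\]
The vertex takes almost all it can, and leaves a random margin that tends to be smaller when its marginal utility is larger. A vertex that blocks many others meets the smallest of their margins. This is how a minimum carries information about a sum.

The guarantee concerns the rates actually in use. It holds from any feasible state, so no restart is needed when the utilities change within the class. The vertices do not need the normalization \eqref{scale}: the product $\beta u_i$ is unchanged if $\varepsilon$ and $u_i$ are measured in any common unit.

To compare with \cite{pasechnyuk}, suppose that $u_i(0)=0$, $u_i'\le M_U$ and $\|x^*\|_1\le R_1$, in arbitrary units. Then $U^*\le M_UR_1$. For small absolute accuracy $\varepsilon$, the leading term of Theorem~\ref{t:upper} is $O(n^2M_U^2R_1^2/\varepsilon^2)$. This is the order of the estimate stated there in the one case where it does not depend on $C$, now obtained without the center.

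\section{Lower bounds}\label{s:lower}
\subsection{Theoretical guarantees}

The first bound applies to all response rules. We assume no monotonicity, continuity or reversibility.

\begin{theorem}\label{t:lower}
Let $\varepsilon\le1/16$. If a response rule solves one of the classes $\mathcal F_\alpha$ or $\mathcal B$ in $N$ updates, then
\[
N\ge\frac{n^2}{384\,\varepsilon}.
\]
This holds already for weighted $\alpha$-fair, respectively linear, utilities and for networks in which each vertex uses one connection.
\end{theorem}
\begin{proof}
Put $\alpha=0$ in the case of $\mathcal B$. Let $u'(s)=(ns)^{-\alpha}/8$, and let $g(\ell)$ be the mean of $\ell-X$ for $X\sim R(u,\ell)$. We claim that
\begin{equation}\label{margin}
g(\ell)\le8\varepsilon(\ell+1/n)\qquad\text{for }0\le\ell\le1 .
\end{equation}
For $\ell>0$, give every vertex a private connection of capacity $\ell$. Let
\[
k=\min\big\{n,\lfloor1/(\ell u'(\ell))\rfloor\big\}
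\]
vertices have utility $u$, and let the others have utility zero. This problem lies in the class, because $k\ell u'(\ell)\le1$. For the same reason, and by concavity, $\err(x)\ge u'(\ell)\sum_{i\le k}(\ell-x_i)$.

Start from $x^0=0$. Whether or not vertex $i\le k$ has been updated, the mean of $\ell-x_i^N$ is at least $g(\ell)$. So $ku'(\ell)g(\ell)\le\varepsilon$. If $k=n$, then $g(\ell)\le8\varepsilon(n\ell)^\alpha/n$. Otherwise $k\ge1/(2\ell u'(\ell))$ and $g(\ell)\le2\varepsilon\ell$. Both cases give \eqref{margin}.

Now put all vertices on a single connection of capacity $1$. Let $u_1'(s)=s^{-\alpha}/2$ and $u_i=u$ for $i\ge2$. H\"older's inequality gives $\sum_{i\ge2}x_iu'(x_i)\le1/8$ on $K$, so this problem also lies in the class. Moving from $x$ halfway to $(1,0,\ldots,0)$ gains at least $(1-x_1)/4$ for vertex $1$, and costs the others at most $(\log2)/8$. Hence $\err(x)\ge(1-2x_1)/8$, and the rule must achieve
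\[
\E x_1^N\ge1/4 .
\]

Start from $x_1^0=0$ and $x_i^0=1/(n-1)$ for $i\ge2$. Let $s_t=1-\sum_ix_i^t$ be the slack. By \eqref{margin},
\[
\frac1n\sum_{i\ge2}g(x_i^t+s_t)\le8\varepsilon(s_t+2/n).
\]
An update of vertex $1$ leaves slack at most $1$. So $\E s_{t+1}\le1/n+\frac12(\E s_t+2/n)$, and by induction $\E s_t\le4/n$.

Let $r_t$ be the slack left by the latest update of a vertex $i\ge2$ up to time $t$, with $r_t=0$ if there was none. Then $\E r_{t+1}\le\E r_t/n+48\varepsilon/n$, whence $\E r_t\le96\varepsilon/n$.

The bandwidth available to vertex $1$ changes only when another vertex moves. At time $t$ it equals $r_t$ plus the rate that vertex $1$ had at the latest such move, or at time $0$ if there was none. By induction,
\[
x_1^N\le\sum_{t<N}r_t\cdot\mathbf 1[\text{update $t+1$ chooses vertex }1].
\]
The choice is independent of $r_t$, so $1/4\le\E x_1^N\le96\varepsilon N/n^2$. \qed
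\end{proof}

The second bound shows that the term $n^2/\varepsilon^2$ in Theorem~\ref{t:upper} is sharp for Algorithm~\ref{alg}.

\begin{theorem}\label{t:linear}
Let $n\ge4$ and $\varepsilon\le1/16$. If Algorithm~\ref{alg} with some $\beta>0$ solves class $\mathcal B$ in $N$ updates, then $N=\Omega(n^2/\varepsilon^2)$.
\end{theorem}
\begin{proof}
All capacities equal $1$. Vertices $1$ and $2$ share a connection and have utilities $s/4$ and $(1+\sigma)s/4$, where $\sigma=16\varepsilon$. Every other vertex has a private connection and utility $s/(2n)$. Start from $x^0=(1,0,\ldots,0)$.

For $i\ge3$, the margin $1-x_i^N$ either equals $1$ or has density at most $1+\beta/(2n)$. Its mean is therefore at least $n/(2n+\beta)$. So $\varepsilon\ge(n-2)/(4n+2\beta)$, which forces $\beta\ge n/(8\varepsilon)$. With $p=\beta/4$ this reads
\[
p\ge n/(2\sigma)\ge2/\sigma .
\]

Put $y=1-x_2$. Since $x_1\le y$, the error is at least $\sigma y/4$. So $\E y^N\le1/4$, whereas $y^0=1$. Condition on the sequence of chosen vertices and ignore the vertices $i\ge3$. Consecutive updates of one vertex act as a single update. Hence $y^N$ is obtained by repeating the step
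\[
y'=y-\xi_1+\xi_2,
\]
at most as many times as vertex $2$ is chosen. Here $\xi_1$ is exponential with rate $p$, conditioned to lie in $[0,y]$. Given $\xi_1$, the variable $\xi_2$ is exponential with rate $p'=p(1+\sigma)$, conditioned to lie in $[0,L]$, where $L=1-y+\xi_1$.

If $y\le3/4$, then $L\ge1/4$ and
\[
\E\xi_1\le\frac1p,\qquad \E[\xi_2\mid\xi_1]=\frac1{p'}-\frac L{e^{p'L}-1}\ge\frac{1-\sigma}p-\frac8{p^2},\qquad \E(\xi_2-\xi_1)^2\le\frac4{p^2}.
\]
For $\psi(y)=(3/4-y)_+^2$ it follows that
\[
\E\psi(y')\le\psi(y)+\frac32\Big(\frac\sigma p+\frac8{p^2}\Big)+\frac4{p^2}\le\psi(y)+\frac{10\sigma}p .
\]
The new $x_1=y-\xi_1$ is stochastically increasing in $y$, and $y'$ is stochastically increasing in $x_1$. So the last bound holds for $y>3/4$ too, by comparison with $y=3/4$.

Vertex $2$ is chosen $N/n$ times on average. Jensen's inequality now gives $1/4\le\E\psi(y^N)\le10\sigma N/(pn)$, and so $N\ge n^2/(80\sigma^2)$. \qed
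\end{proof}

\subsection{Interpretation}

A vertex that sees only its available bandwidth cannot tell a private connection from a shared one. On a private connection every margin is wasted, so a vertex with rate about $1/n$ can afford a margin of only about $\varepsilon/n$. On a shared connection the same margin is all that a newcomer can collect in one update. A newcomer entitled to a constant share therefore needs about $n/\varepsilon$ updates of its own. In contrast, at fixed accuracy the methods of \cite{awerbuch,marasevic}, in which a vertex knows its current rate and the loads on its route, update each vertex a polylogarithmic number of times.

\section*{Conclusion}

Individual updates of the transmission rates can maximize the utility of any network when each vertex knows only its own utility and its available bandwidth. For weighted $\alpha$-fair utilities with fixed $\alpha\in(0,1]$, the optimal number of updates over all response rules is $n^2/\varepsilon$ up to a factor $\log^2(n/\varepsilon)$, and the Gibbs response attains it. For general bounded utilities we found the exact order $n^2/\varepsilon^2$ for this response when $\varepsilon\log^2(n/\varepsilon)\le1$. In that class a gap between $n^2/\varepsilon$ and $n^2/\varepsilon^2$ remains for other rules. We have not treated $\alpha>1$, and the lower bounds do not cover vertices with memory.

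\end{document}
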